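\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbf{E}}
\newcommand{\Ps}{\mathbf{P}}
\newcommand{\avg}{\mathrm{avg}}

\title{Invariance, arity, and search:\\
optimizing LeadingOnes with two and three parents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many search heuristics build each new candidate from a few earlier ones, its
parents, by a rule that favors no position and no symbol. Does it matter whether
the rule takes two parents or three? Doerr and Winzen asked this in 2012 for the
LeadingOnes problem. We show that it does. On strings of length $n$, every such
algorithm with two parents needs $\Omega(n\log n/\log\log n)$ evaluations,
whatever its memory and method of selection. This improves the previous bound of
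$\Omega(n\log\log n)$ and is optimal up to a factor of $\log\log n$. We then show
that with three parents $O(n\log\log n)$ evaluations suffice, which determines
the complexity for every number of parents from three on. The lower bound starts
from an invariance argument that was developed to explain why neural networks
fail to learn identity effects.
\end{abstract}

\section{Introduction}

Suppose that an examiner marks a true-or-false test in a secret order, and
reports only how many answers were right before the first mistake. One answer
sheet scores 4. Changing its answers to questions 1 and 2 brings the score to 0,
and so does changing its answers to questions 2 and 3. Anyone who lays the three
sheets side by side will see that question 2 is marked first.

A genetic algorithm has no such view. It makes each new sheet from two old ones,
and if it treats all questions and both answers alike, then its crossover sees
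only where the two sheets are identical. On the other hand, it may keep every
sheet it has made and pair them in any way it likes. It is not clear whether
clever pairing can make up for the missing third sheet.

The examiner's score is the LeadingOnes function, a standard benchmark in the
theory of evolutionary computation. \citet{LW} called a rule \emph{unbiased} if
it treats positions and symbols alike, and called its number of parents its
\emph{arity}. They proved that at arity one LeadingOnes takes $\Theta(n^2)$
queries. \citet{DJK} found an algorithm of arity two using $O(n\log n)$ queries.
\citet{DW} found one of arity three using $O(n\log n/\log\log n)$, and asked
whether the difference is an artifact of the analysis or whether three parents
are really more powerful than two. \citet{AAD} then showed that with no
restriction on the queries the complexity is $\Theta(n\log\log n)$. As far as we
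know, this has remained the best lower bound at every arity above one. The area
is surveyed by \citet{Doerr}.

We answer the question of Doerr and Winzen, starting from an idea that
\citet{BLT} used for identity effects. If a procedure is invariant to a
transformation, and the transformation leaves the procedure's data unchanged,
then the procedure cannot distinguish an input from its image. We use this twice.
Transformations that fix two parents show that each bit of their offspring is, in
law, a copy or a negated copy of one parental bit, so that bits have lineages.
Transformations that fix the scores seen so far show that the next question to be
marked could be any of the remaining ones. A fast algorithm must therefore keep
both answers available, among its best sheets, at nearly all remaining questions.

Most of our work goes into proving that this is expensive. The obstacle is that a
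choice of parents carries about $\log n$ bits, so counting the possible choices
loses the whole factor we are after. We show that $O(\log\log n)$ bits per query
describe everything about these choices that matters.

Section~\ref{sec:main} states the result and proves a general limit on what two
parents can build, first for choices fixed in advance and then for adaptive ones.
Section~\ref{sec:app} applies this limit to LeadingOnes and gives the algorithm
with three parents. The short description of the choices is constructed in the
Appendix.

\section{Main results}\label{sec:main}

For $z\in\{0,1\}^n$ and a permutation $\sigma$ of the positions, let $\LO(x)$ be
the largest $\ell$ such that $x$ agrees with $z$ at
$\sigma(1),\dots,\sigma(\ell)$. An operator of arity $r$ assigns a distribution
$Q(\cdot\mid y_1,\dots,y_r)$ on $\{0,1\}^n$ to any $r$ parents. It is unbiased if
\[
Q(\tau x\mid \tau y_1,\dots,\tau y_r)=Q(x\mid y_1,\dots,y_r)
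\]
for every map $\tau$ that permutes the positions and flips some of them. An
unbiased algorithm of arity $r$ first queries $\LO$ at a uniform point. From then
on it uses the values seen so far to choose at most $r$ earlier queries and an
unbiased operator, and it queries the offspring. Memory and computation are
unlimited. Let $B_r(n)$ be the infimum, over these algorithms, of the worst-case
expected number of queries until $z$ is queried.

\begin{thm}[Three parents are more powerful than two]\label{thm:main}
There are absolute constants $c,c'>0$ such that, for all large $n$,
\[
B_2(n)\ge c\,\frac{n\log n}{\log\log n},
\qquad
B_3(n)\le c'\,n\log\log n .
\]
\end{thm}

\citet{AAD} proved that any randomized algorithm needs $\Omega(n\log\log n)$
queries to identify $(z,\sigma)$. Once $z$ is known, $n$ more queries reveal
$\sigma$. So Theorem~\ref{thm:main} gives $B_r(n)=\Theta(n\log\log n)$ for every
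$r\ge3$.

We begin with the first use of invariance. The statement is known; see \citet{BB}
for all arities.

\begin{thm}\label{thm:inv}
Fix an unbiased operator and parents $y,y'$. Divide the positions into two
classes, according to whether $y$ and $y'$ agree. If $x$ and $x'$ differ from $y$
at equally many positions in each class, then they are equally likely offspring.
\end{thm}

\begin{proof}
Take a permutation $\phi$ of the positions that preserves both classes and
carries $x\oplus y$ to $x'\oplus y$. The map $\tau(v)=y\oplus\phi(v\oplus y)$
fixes both parents and sends $x$ to $x'$.
\end{proof}

This leads to the following definition. A \emph{binary process} starts with a
fixed \emph{library} of points, indexed by integers $\le0$. At step
$t=1,\dots,T$ it chooses, in any way, two earlier points $x_a,x_{a'}$ and a number
for each of their two classes. It obtains $x_t$ from $x_a$ by flipping, in each
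class independently, a uniformly random subset of the chosen size. Adding a fixed
string to all points preserves this definition. So in the rest of this section we
take the target to be all ones, and call $x$ \emph{right} at $i$ if $x(i)=1$.

Throughout, $n$ is large, implied constants are absolute, and
\begin{gather*}
k=\lfloor n^{1/10}\rfloor,\qquad w=\lfloor k^{1/3000}\rfloor,\qquad
\theta=k^{-0.6},\qquad \rho=(\log n)^{-3},\\
\eta=w^{-1},\quad D=w^2,\quad \delta=w^{-9},\quad M=w^{25},\quad
m=MD,\quad \zeta=w^{-41}.
\end{gather*}
Our binary processes have $1\le T\le k\log n$ steps and at most $2n^2$ points in
all. We fix a set $J$ of $k$ positions.

\subsection{Fixed plans}

The \emph{instruction} of a step is $(a,a',p_0,p_1)$, where $p_0$ and $p_1$ are
the fractions flipped in the agreeing and disagreeing classes (zero for an empty
class). A \emph{plan} is a sequence of $T$ instructions. The \emph{replay} of a
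plan $\pi$ starts from the same library and follows $\pi$, but flips each position
independently, with probability $p_0$ or $p_1$ according to its class. Different
positions evolve independently in a replay. We write $\E_\pi$ for its expectation.

\begin{thm}\label{thm:count}
For each plan $\pi$ let $W_\pi$ be a nonnegative function of the points with
$\E_\pi W_\pi\le1$. If $\Pi$ is the plan that a binary process ends up following,
then $\E W_\Pi\le n^{11T}$.
\end{thm}

\begin{proof}
A uniform $j$-subset of $N$ positions is obtained from independent coins of bias
$j/N$ by conditioning on an event of probability at least $1/(N+1)$. So the
probability of following $\pi$ and producing given points is at most $(n+1)^{2T}$
times their probability in the replay of $\pi$. Sum over the at most
$(4n^4(n+1)^4)^T$ plans.
\end{proof}

A replay can be read backwards, as in the duality for the voter model
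\citep{HL}. Call $x_t$ and $\bar x_t=1-x_t$ \emph{literals}. In a replay, $x_t(i)$
has the law of a copy of $x_a(i)$, $x_{a'}(i)$, $\bar x_{a'}(i)$ or $\bar x_a(i)$,
chosen with respective probabilities
\begin{equation}\label{eq:four}
(1-p_0)(1-p_1),\qquad (1-p_0)p_1,\qquad p_0(1-p_1),\qquad p_0p_1 .
\end{equation}
Let $\mu_t(i)$ be its conditional mean, and put
\[
e_t(i)=x_t(i)-\mu_t(i),\qquad v_t(i)=\mu_t(i)(1-\mu_t(i)).
\]

For each step independently, draw one of the four literals according to
\eqref{eq:four}, to be substituted for the symbol $x_t$; its complement is
substituted for $\bar x_t$. We use $\Ps$ and $\Es$ for these draws, with the plan
and points held fixed. For a literal $y$, let $y^{[t]}$ be the result of the
substitutions for steps $T,T-1,\dots,t+1$. This Markov chain, running backwards in
$t$, is the \emph{lineage} of $y$.

A \emph{conjunction} $C$ is a product of literals with distinct indices, and $|C|$
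is their number. We define $C^{[t]}$ by substituting in every literal and deleting
repetitions. If a literal and its complement both occur, we get the conjunction
$0$, of size zero. Thus the size drops exactly when two lineages of a nonzero
conjunction meet at a point. The function $\Es C^{[t]}(i)$ is affine in $x_t(i)$,
and replacing $x_t(i)$ by $\mu_t(i)$ turns it into $\Es C^{[t-1]}(i)$. In a replay
it is therefore a martingale in $t$.

\subsection{Lineages that rarely meet}

Theorem~\ref{thm:count} charges $\log n$ per step for adaptivity. We now reduce
this to $\log\log n$ in a special case.

A \emph{list} consists of at most $M$ nonzero conjunctions $C_j$, each of size at
most $D$. We index its at most $m$ occurrences of literals by $\lambda$, and write
$\lambda\in C_j$. For a literal $y$, let $\omega_t(y)$ be the vector whose
coordinate $\lambda$ is the probability that the lineage of $\lambda$ equals $y$ at
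time $t$. Put
\[
g_t(i)=\frac1M\sum_j\Es C_j^{[t]}(i),\qquad
u_t^\lambda(i)=\sum_y\omega_t(y)_\lambda\,y(i).
\]
The list is \emph{admissible} for a plan if
\begin{enumerate}
\item[(i)] $M^{-1}\sum_j\Ps\bigl(|C_j^{[1]}|<|C_j|\bigr)\le4\delta$, and
\item[(ii)] $\min\{\|\omega_t(x_t)\|_1,\|\omega_t(\bar x_t)\|_1\}<\theta$ for
$t=1,\dots,T$.
\end{enumerate}

The vectors $\omega_t$ depend on instructions that come after step $t$. A
\emph{predictor} is a rule that does not see those. At step $t$ it receives the
points before $x_t$, the first $t$ instructions, and a binary string of advice
which is the same at all steps. The next statement is proved in the Appendix.

\begin{thm}\label{thm:advice}
There is a predictor with the following property. For every run of a binary
process and every list, some advice of length $O(T\log\log n+k^{0.95})$ makes it
output at each step $t$:
\begin{enumerate}
\item[(a)] for each $\lambda$ and $i\in J$, a number $\hat u^\lambda(i)\in[0,1]$
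equal to $u_{t-1}^\lambda(i)^{\kappa}+O(m\zeta)$;
\item[(b)] for $y\in\{x_t,\bar x_t\}$, a vector $\hat\omega(y)$ such that either
$\hat\omega(y)=0$ and $\|\omega_t(y)\|_1<\theta$, or
$\|\hat\omega(y)-\kappa\,\omega_t(y)\|_\infty=O(\zeta\|\omega_t(y)\|_1)$.
\end{enumerate}
Here $\kappa\in[e^{-2\rho},e^{2\rho}]$ may differ from one output to another.
\end{thm}

We use these predictions to bet on the offspring. As in \citet{Kelly}, the
logarithm of a gambler's gain cannot much exceed the length of the advice.

\begin{thm}\label{thm:rare}
In any binary process, with probability at least $1-1/n$, every list admissible
for the plan followed satisfies
\[
\Gamma:=\sum_{i\in J}\log\frac{g_T(i)+\eta}{g_0(i)+\eta}
\le O\bigl(T\log\log n+kw^{-11}\bigr).
\]
\end{thm}

\begin{proof}
We often omit the arguments $t$ and $i$. Write $g_t-g_{t-1}=be$, where $b$ is the
coefficient of $x_t(i)$ in $g_t(i)$, and set $\beta=b/(g_{t-1}+\eta)$. Then
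$\beta e>-1$ for both values of $x_t(i)$, and
\[
\Gamma=\sum_{t,\,i\in J}\log(1+\beta e).
\]
Let $L=\lceil\log n\rceil$.

\paragraph{Independent lineages.}
Put $c_\lambda=\omega_t(x_t)_\lambda-\omega_t(\bar x_t)_\lambda$, so that
$u^\lambda_t-u^\lambda_{t-1}=c_\lambda e$. Define
\begin{equation}\label{eq:tilde}
\tilde g=\frac1M\sum_j\prod_{\lambda\in C_j}u^\lambda_{t-1},\qquad
\tilde b=\frac1M\sum_j\sum_{\lambda\in C_j}c_\lambda
\prod_{\lambda'\in C_j,\ \lambda'\ne\lambda}u^{\lambda'}_{t-1}.
\end{equation}
Let $S_j$ be the largest $s\ge1$ with $|C_j^{[s]}|<|C_j|$, or zero if there is
none. Couple the lineages of $C_j$ with independent lineages so that the two
systems agree at all times $\ge\max(S_j,1)$. The quantities $g_{t-1},b$ are
expectations over the first system at time $t$, and $\tilde g,\tilde b$ over the
second, with $x_t(i)$ replaced by $\mu_t(i)$. The integrands agree when $S_j<t$.
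Hence
\[
|g_{t-1}-\tilde g|\le4\delta,\qquad |b-\tilde b|\le2(\nu^++\nu^-),
\]
where $\nu^+=M^{-1}\sum_j\sum_{\lambda\in C_j}\Ps(S_j\ge t,\ \lambda^{[t]}=x_t)$
and $\nu^-$ is the same with $\bar x_t$. These probabilities are equal in the two
systems, since a single lineage continues by the same chain in both. With
$\nu=\nu^+-\nu^-$, condition (ii) gives
\begin{equation}\label{eq:meet}
|b-\tilde b|\le2|\nu|+4\theta .
\end{equation}
We will also need
\[
Y_t(i)=\frac1M\sum_j\sum_{\lambda\in C_j}
\Es\bigl[\mathbf 1\{S_j\ge1\}\,\lambda^{[\min(t,S_j)]}(i)\bigr].
\]
By (i) we have $0\le Y_t\le4\delta D$. Also $Y_t-Y_{t-1}=\nu e$, because the event
$S_j\ge t$ does not involve the substitution for step $t$.

\paragraph{Predicting $\beta$.}
Obtain $\hat g,\hat b$ by putting the outputs of the predictor into
\eqref{eq:tilde}. Let $\hat\beta$ be the number closest to $\hat b/(\hat g+\eta)$
for which $\hat\beta e\ge-1$ at both values of $x_t(i)$. This adjustment can only
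bring it closer to $\beta$. If the advice does not yield outputs of the required
form, put $\hat\beta=0$.

Suppose the advice is that of Theorem~\ref{thm:advice}. By (a), a product $p$ of at
most $D$ of the $u^\lambda_{t-1}$ is estimated by $p^\kappa+O(Dm\zeta)$ for some
$\kappa\in[e^{-2\rho},e^{2\rho}]$. Treating $p\ge1/n$ and $p<1/n$ separately, we
see that the error is $O(p\rho\log n+Dm\zeta)$. It follows that
\[
\hat g+\eta=(1+o(1/L))(g_{t-1}+\eta).
\]
By (ii), one of the two literals of $x_t$ contributes only $O(\theta)$ to
$\tilde b$ and to $\hat b$. The terms coming from the other literal $y$ all have
the same sign, and $\|\omega_t(y)\|_1\le\sum_\lambda|c_\lambda|+\theta$. So (b)
gives
\[
|\hat b-\tilde b|
=O\Bigl(|\tilde b|\rho\log n+\theta+D^2\zeta\sum_\lambda|c_\lambda|\Bigr).
\]
Together with \eqref{eq:meet}, this shows that for an absolute constant $K$,
\begin{equation}\label{eq:close}
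|\hat\beta-\beta|\le\frac{|\beta|}{8L}+\alpha,\qquad
\alpha:=Kw\Bigl(\theta+|\nu|+D^2\zeta\sum_\lambda|c_\lambda|\Bigr).
\end{equation}
The number $\alpha$ depends only on $t$, the plan and the list. It is $O(w^{-6})$,
and so at most $1/(8L)$.

\paragraph{One position and one step.}
We claim that \eqref{eq:close} implies, in a replay and conditionally on the past,
\begin{equation}\label{eq:two}
\E_\pi Z\le1+2L^2\alpha^2v,\qquad
Z:=\frac{(1+\beta e)^{(L+1)/2}}{(1+\hat\beta e/2)^{L}} .
\end{equation}
Put $s=\beta e$, $\psi=s/(2+s)$ and $\xi=(\hat\beta-\beta)e/(2+s)$. Since
$\sqrt{1+s}=(1+s/2)\sqrt{1-\psi^2}$, we have
\[
Z\le(1+s/2)(1-\psi^2)(1+\xi)^{-L}.
\]
Now $|\xi|\le|\psi|/(8L)+\alpha|e|/(2+s)\le1/(4L)$. In this range Taylor's theorem
gives $\frac12\le(1+\xi)^{-L}\le1-L\xi+2L^2\xi^2$. Therefore
\[
(1-\psi^2)(1+\xi)^{-L}\le1-L\xi+2L^2\xi^2-\frac{\psi^2}{2}
\le1-L\xi+\frac{4L^2\alpha^2e^2}{(2+s)^2}.
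\]
Multiply by $1+s/2$ and take expectations. Both $s$ and $(1+s/2)\xi$ have mean
zero, and $2+s\ge1$, so \eqref{eq:two} follows.

\paragraph{Summing the errors.}
Let $U_t=Y_t^2+\zeta\sum_\lambda(u_t^\lambda)^2$, so that $0\le U_t\le17w^{-14}$.
In a replay its conditional mean increment is
$\Delta_t=(\nu^2+\zeta\sum_\lambda c_\lambda^2)v$. Since $D^4\zeta m\le1$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:alpha}
2L^2\alpha^2v\le w^3\theta^2+w^3\Delta_t .
\end{equation}
Fix a plan, an admissible list, and any advice. Each of
\[
\prod_{i\in J}\bigl(1-w^3U_T(i)\bigr)\exp\Bigl(w^3\sum_t\Delta_t(i)\Bigr),
\qquad
\prod_{t,\,i\in J:\ \eqref{eq:close}\text{ holds}}Z\exp(-2L^2\alpha^2v)
\]
is the last term of a nonnegative supermartingale for the replay, starting at a
value at most one. For the second, note that whether \eqref{eq:close} holds is
decided before $x_t$ is drawn.

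There are $\exp O(T\log\log n+k^{0.95})$ choices of list and advice, and
$k^{0.95}\le kw^{-11}$. Apply Theorem~\ref{thm:count}, Markov's inequality and a
union bound. With probability at least $1-1/(2n)$, all these products in the
actual process are at most $\exp O(T\log n+kw^{-11})$. The first product then
gives $w^3\sum_{t,i}\Delta_t(i)=O(T\log n+kw^{-11})$. Use the second with the
correct advice, together with \eqref{eq:alpha} and $w^3\theta^2k\le1$. We obtain
\begin{equation}\label{eq:compare}
\frac{L+1}{2}\,\Gamma-L\hat\Gamma\le O\bigl(T\log n+kw^{-11}\bigr),\qquad
\hat\Gamma:=\sum_{t,\,i\in J}\log(1+\hat\beta e/2).
\end{equation}

\paragraph{The gain of the predictor.}
We can bound $\hat\Gamma$ without counting plans. Fix the advice, and condition on
the past and the current instruction. Consider a class of size $N$ in which $j=pN$
positions are flipped. If $p$ is $0$ or $1$, then $e=0$ on the class.

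Otherwise, multiplying the law of independent $p$-coins by
$\prod(1+\hat\beta e/2)$, over the positions of $J$ in the class, gives the law of
independent coins with biases $q_i$. These satisfy $q_i\ge p/2$ and
$1-q_i\ge(1-p)/2$. The mean of the product in the actual process is the ratio of
the probabilities of exactly $j$ heads for the two families of coins. The
denominator is $\Omega((Np(1-p))^{-1/2})$ by Stirling's formula. By Fourier
inversion, the numerator is at most
\[
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2V\varphi^2/\pi^2}\,d\varphi=O(V^{-1/2}),
\qquad V=\sum_i q_i(1-q_i)\ge\frac{Np(1-p)}4 .
\]
So the ratio is $O(1)$, and $\E e^{\hat\Gamma}\le e^{O(T)}$. By a union bound over
the advice, $\hat\Gamma\le O(T\log\log n+k^{0.95})$ with probability at least
$1-1/(2n)$. Dividing \eqref{eq:compare} by $(L+1)/2$ finishes the proof.
\end{proof}

\subsection{Arbitrary lineages}

A conjunction of size $D$ can shrink at most $D$ times. We can therefore cut time
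into intervals in each of which its lineages rarely meet. This gives the following
limit: points that are quickly made right on $J$ must also be right together at
many positions on which nothing was required.

Let $P,J,R$ partition the positions, with $|P|,|R|\ge n/5$, and write $\avg_I$ for
the average over $i\in I$. The library is \emph{representative} if
$\avg_JC\le\avg_RC+\eta$ for every conjunction $C$ of at most $D$ library
literals.

\begin{thm}\label{thm:agree}
There is an absolute constant $c_0>0$ for which the following holds. Suppose the
library is representative and $T\le c_0k\log n/\log\log n$. Then with probability
$1-o(1)$, uniformly over binary processes, any collection of at most $D$ points
that are right on all of $P\cup J$ are simultaneously right on at least $\eta|R|$
positions of $R$.
\end{thm}

\begin{proof}
We work on two events. The first is that the conclusion of Theorem~\ref{thm:rare}
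holds for every interval of steps $(t_0,t_1]$, with the earlier points regarded as
its library. This fails with probability at most $T^2/n=o(1)$. The second is that
\begin{equation}\label{eq:lln}
\bigl|\avg_I\Es C^{[t]}-\avg_I\Es C^{[0]}\bigr|\le n^{-1/3}
\end{equation}
for $I\in\{P,R\}$, all $t$, and all conjunctions of size at most $D$. In a replay,
each instance of \eqref{eq:lln} fails with probability at most
$2\exp(-0.4n^{1/3})$ by Hoeffding's inequality. Theorem~\ref{thm:count} and a union
bound cost only a factor $\exp O(k\log^2n)$.

Let $C$ be the product of the given points, and let $h_t=\Es C^{[t]}$. Call a
literal \emph{poor} if its average on $P$ is at most $1/2$. At least one of
$x_t,\bar x_t$ is poor. For each of the given points $x$, two uses of
\eqref{eq:lln} give $\avg_P\Es x^{[t]}\ge1-2n^{-1/3}$. Hence
\begin{equation}\label{eq:poor}
\Ps\bigl(x^{[t]}\text{ is poor}\bigr)\le4n^{-1/3}.
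\end{equation}

The mean size $\Es|C^{[t]}|$ is nondecreasing in $t$ and lies in $[0,D]$. Divide
the steps into at most $D/\delta+1=w^{11}+1$ intervals, on each of which it varies
by at most $\delta$. For one such interval $(t_0,t_1]$, form a list by sampling $M$
independent copies of $C^{[t_1]}$ and discarding the zeros. We check that some
outcome is admissible and approximates $h$.
\begin{itemize}
\item Since $\Ps(|C^{[t_0+1]}|<|C^{[t_1]}|)\le\delta$, condition (i) holds with
probability at least $3/4$.
\item By \eqref{eq:poor}, the sum of $\|\omega_t(y)\|_1$ over $t\in(t_0,t_1]$ and
poor $y$ has mean at most $4Tmn^{-1/3}=o(\theta)$. So (ii) holds with probability
$1-o(1)$.
\item By Hoeffding's inequality, $|g_t(i)-h_t(i)|\le w^{-12}$ for
$t\in\{t_0,t_1\}$ and all $i\in J$, except with probability at most $4ke^{-2w}$.
\end{itemize}
Apply the first event to a list with all three properties. This gives
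\[
\sum_{i\in J}\log\frac{h_{t_1}(i)+\eta}{h_{t_0}(i)+\eta}
\le O\bigl((t_1-t_0)\log\log n+kw^{-11}\bigr).
\]
Now sum over the intervals and recall that $h_T=1$ on $J$. By Jensen's inequality,
\[
\avg_Jh_0+\eta\ge\exp\bigl(-O(1+k^{-1}T\log\log n)\bigr)\ge4\eta
\]
if $c_0$ is small enough. The library is representative and $h_0$ is an average of
library conjunctions, so $\avg_Rh_0\ge2\eta$. Finally, \eqref{eq:lln} with $t=T$
gives $\avg_RC\ge\eta$.
\end{proof}

\section{Application to LeadingOnes}\label{sec:app}

\subsection{Impossibility of fast search with two parents}

We prove the first bound of Theorem~\ref{thm:main}. Take an unbiased algorithm of
arity two, and draw $(z,\sigma)$ uniformly. Call $(\sigma(j),z(\sigma(j)))$ the
$j$th \emph{constraint}, and let $N_\ell$ be the index of the first query with
$\LO\ge\ell$. Suppose for a contradiction that
\[
\E N_n\le qn,\qquad q=\frac{c_0}{21}\,\frac{\log n}{\log\log n}.
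\]
Averaging over $\ell\in[n/2,3n/4]$, we find an $\ell$ in this range with
\begin{equation}\label{eq:level}
\E(N_{\ell+1}-N_\ell)+k^{-1}\,\E(N_\ell-N_{\ell-k})\le10q .
\end{equation}

The \emph{$j$-run} is the run of the algorithm, with the same internal randomness,
on the function $\min(\LO,j)$. We extend the algorithm arbitrarily to sequences of
values on which it is undefined. The $j$-run makes the same queries as the true
run up to and including query $N_{j+1}$.

Here we use invariance for the second time. Permuting and flipping the positions
outside the first $j$ constraints leaves unchanged both the function
$\min(\LO,j)$ and the law of the instance. So, given the $j$-run and the first $j$
constraints, the remaining positions come in uniform order and have independent
uniform target bits.

Let $P$ consist of the positions of the first $\ell-k$ constraints, $J$ of the
next $k$, and $R$ of the rest. Take the first $N_{\ell-k}$ queries as the library.
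By Markov's inequality it has at most $n^2$ points with probability $1-o(1)$.
Given the library, $P$ and $z$, the set $J$ is a uniform $k$-subset of $J\cup R$.
Hoeffding's inequality also holds for sampling without replacement
\citep{Hoeffding}, so for each library conjunction $C$,
\[
\Pr\bigl(\avg_JC>\avg_{J\cup R}C+\eta/2\bigr)\le e^{-k\eta^2/2}.
\]
There are $\exp O(D\log n)$ conjunctions to consider, and
$\avg_{J\cup R}C\le\avg_RC+5k/n$. Thus the library is representative with
probability $1-o(1)$.

Condition on the instance and on the history that produced the library. By
Theorem~\ref{thm:inv}, the next $T=\lceil20qk\rceil+D$ queries of the $\ell$-run
form a binary process, and it is short enough for Theorem~\ref{thm:agree}. By
\eqref{eq:level}, the event $N_\ell-N_{\ell-k}\le20qk$ has unconditional
probability at least $1/2$. Let $G$ be the set of points of value $\ell$ among
queries $N_\ell,\dots,N_\ell+D-1$ of the $\ell$-run. Theorem~\ref{thm:agree} shows
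that, with probability at least $1/3$, the points of $G$ all agree with one another
on at least $\eta|R|$ positions of $R$.

This set of positions is determined by the $\ell$-run and the first $\ell$
constraints. Given those, constraint $\ell+1$ has a uniform position in $R$ and a
uniform target bit. So with overall probability at least $\eta/6$, every point of
$G$ violates it. When this happens the true run agrees with the $\ell$-run through
query $N_\ell+D-1$, and sees no value above $\ell$. Therefore
\[
\E(N_{\ell+1}-N_\ell)\ge\frac{\eta D}{6}=\frac w6 .
\]
Since $w$ grows like a power of $n$, this contradicts \eqref{eq:level}. \qed

\subsection{Fast search with three parents}

We now prove the second bound. The strategy of shrinking many candidate sets at
once, at doubly exponential scales, is due to \citet{AAD}. We arrange it so that
each of its queries needs only a constant number of ternary operations on average.

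Let $a$ be the first query, and represent a set $S$ of positions by the point
$a\oplus S$, which is $a$ flipped on $S$. With $a$ as one of at most three parents,
a single query produces any of the following: a complement, union, intersection or
difference of represented sets; a subset of $S$ that keeps each element
independently with a chosen probability; or $x\oplus S$ for a previous query $x$.
Each of these operators applies one rule at every position, and that rule commutes
with flipping all parents. So they are unbiased.

At stage $\ell$ we hold a point $x$ with $\LO(x)\ge\ell$ and a partition of the
positions into sets $U,V_1,\dots,V_\ell$ with $\sigma(i)\in V_i$. Initially
$\ell=0$, $x=a$, and $U$ contains all positions.

\paragraph{Thinning.}
To \emph{thin} a nonempty set of indices $I\subseteq\{1,\dots,\ell\}$ at rate $p$,
form $W=\bigcup_{i\in I}V_i$ and repeat the following until $I$ is empty. Draw
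$F\subseteq W$ by keeping each element with probability $p$, and query
$x\oplus F$. If the value is $i-1<\ell$, then $i\in I$ and $\sigma(i)\in F$. In
that case remove $i$ from $I$, remove $V_i$ from $W$, and move $V_i\setminus F$
from $V_i$ to $U$.

With $j$ indices left, an attempt succeeds with probability
$1-(1-p)^j\ge jp/(1+jp)$. So the expected cost of thinning is
$O(|I|+p^{-1}\log(2|I|))$.

\paragraph{One stage.}
Query $x\oplus U$. Exactly one of $x$ and $x\oplus U$ has value above $\ell$ if and
only if $\sigma(\ell+1)\in U$. Until this test succeeds, carry out rounds
$j=1,2,\dots$. In round $j$, thin each of the last $\min(j,\ell)$ indices
separately at rate $1/2$, and test again. On success let $x$ be the better of the
two points, set $V_{\ell+1}=U$, empty $U$, and increase $\ell$.

Then, for each $A\in\{2,4,16,256,\dots\}$ that divides the new $\ell$, thin the
last $A$ indices together at rate $A^{-1/2}$, sixteen times. We call these
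thinnings \emph{scheduled}.

\paragraph{Cost.}
A scheduled thinning costs $O(A)$ in expectation. Each of the $O(\log\log n)$
values of $A$ therefore costs $O(n)$ over the whole run. It remains to show that
the tests and rounds of a stage have expected cost $O(1)$.

Up to and including stage $\ell$, whether an attempt at thinning succeeds, and for
which index, does not depend on whether $\sigma(\ell+1)\in F$. So if this position
lies in $V_i$, it survives a thinning of $i$ at rate $p$ with conditional
probability $p$. Let $i=\ell-s+1$ with $s\ge2$, and choose $A$ with $A\le s<A^2$.
Some multiple of $A$ lies in $[i,i+A-1]$, so $i$ has had its sixteen thinnings at
rate $A^{-1/2}$ before stage $\ell$ begins. At that moment
\[
\Pr\bigl(\sigma(\ell+1)\in V_{\ell-s+1}\bigr)\le A^{-8}\le s^{-4},
\]
and the bound $s^{-4}$ is trivial for $s=1$. On this event, each round from the
$s$th on ends the stage with probability $1/2$, so the expected cost is $O(s^2)$.
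Since $\sum_s s^{-4}s^2$ converges, the claim follows. At stage $n$ the point $x$
is $z$, and the proof of Theorem~\ref{thm:main} is complete. \qed

\section{Conclusion}

The deduction from three answer sheets in the introduction was the intersection of
two sets of changes. The same intersection drives the thinning step, and it lets
three parents match an unrestricted algorithm. With two parents each bit has a
single lineage, and we have shown that no way of pairing the sheets makes up for
this. The lower bound never used the rule that an algorithm sees only scores, so
it also holds for algorithms that inspect their strings before choosing parents.

In \citet{BLT}, invariance makes a task impossible. Here it makes a task slow. The
algorithm cannot know which position comes next, so it must preserve diversity
almost everywhere while it corrects the positions it has reached. We made no
attempt to optimize the constants, and the result says nothing about strings of
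practical length.

One gap remains. Together with the algorithm of \citet{DJK}, our bound determines
$B_2(n)$ only to within a factor of $\log\log n$. This factor is the advice per
step in Theorem~\ref{thm:advice}. We expect that $B_2(n)=\Theta(n\log n)$, but we
have not proved it.

\section*{Appendix}

We prove Theorem~\ref{thm:advice}. The idea is that the directions of the vectors
$\omega_t(y)$ seldom change, so that at most steps only their lengths have to be
supplied.

\paragraph{Packets.}
Call a nonzero vector $\omega_t(y)$ a \emph{packet} at $y$, and its $\ell^1$ norm
its \emph{mass}. The total mass is at most $m$. We pass from $\omega_{t-1}$ to
$\omega_t$ as follows. For each $y\in\{x_t,\bar x_t\}$, the multiples of
$\omega_t(y)$ given by \eqref{eq:four} are split off from the packets at the
corresponding parental literals, and are merged at $y$. A step thus involves at
most six literals and at most eight splits $f=f'+f''$ into nonnegative pieces.
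Only parallel vectors are merged.

The sum of the $\ell^2$ norms of the packets lies in $[0,m]$ and is unchanged by a
merge. Let $d,d',d''$ be the unit vectors in the directions of $f,f',f''$. Since
$\|f\|_2=\langle f',d\rangle+\langle f'',d\rangle$, a split increases this sum by
\[
\tfrac12\|f'\|_2\,\|d'-d\|_2^2+\tfrac12\|f''\|_2\,\|d''-d\|_2^2 .
\]
Put $\theta_0=k^{-0.8}$, and call a piece \emph{large} if its mass is at least
$\theta_0$. A large piece has $\ell^2$ norm at least $\theta_0/m$, and there are at
most $16T$ pieces in the whole run. Summing over large pieces $f'$, we obtain
\[
\sum\|d'-d\|_2^2\le\frac{2m^2}{\theta_0},
\qquad\text{and hence}\qquad
\sum\|d'-d\|_1\le m^2\sqrt{32T/\theta_0}.
\]
Cut space into half-open cubes of side $\zeta$ with a uniformly random shift. The
vectors $d$ and $d'$ fall in different cubes with probability at most
$\|d'-d\|_1/\zeta$. Fix a shift for which at most $w^{96}k^{0.9}$ large pieces
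change cube. We round a direction to the unique vector in its cube whose
coordinates are multiples of $\zeta$.

\paragraph{Tracked packets.}
Some packets are \emph{tracked}, according to the following rules. A piece is
tracked if it is large and comes from a tracked packet. A merged packet is tracked
if any of its constituents is. At time zero and after each step, every untracked
packet of mass at least $\theta$ is \emph{promoted} and becomes tracked.

The untracked mass starts at no more than $m$. It increases by at most
$16\theta_0$ in a step, and decreases by at least $\theta$ at a promotion. So there
are at most $(m+16T\theta_0)/\theta\le wk^{0.8}$ promotions.

For each promotion and each change of cube, the advice names the packet and gives
its rounded direction, using at most $w^{28}$ bits. In all other cases the rounded
direction of a tracked packet is inherited. For each split, merge and promotion,
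the advice also says which of the resulting packets are tracked, and gives their
$\ell^2$ norms to within a factor $e^{\pm\rho}$. These norms lie in
$[\theta_0/m,m]$, so each takes $O(\log\log n)$ bits. The parents need not be
named, because the predictor reads them from the instruction.

This part of the advice has length $O(T\log\log n+w^{124}k^{0.9})$. The predictor
estimates a tracked packet by its rounded norm times its rounded direction, and an
untracked packet by zero. This proves (b).

\paragraph{Untracked packets.}
For (a) we also need the combined contribution of the untracked packets, which may
be large. At most six of them change in a step, and each has mass below $\theta$
before and after. So the untracked part of $\omega_t$ changes by at most $12\theta$
in total mass per step, and it suffices to describe it once every
$\lfloor\zeta/\theta\rfloor$ steps. That is at most $w^{42}k^{0.4}$ times.

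We describe it by Maurey's method of sampling \citep{Pisier}. For each $\lambda$,
draw $w\zeta^{-2}$ independent literals from the distribution
$\omega_t(\cdot)_\lambda$, and replace the tracked ones by blanks. By Hoeffding's
inequality, some outcome estimates both
\[
\sum_{y\text{ untracked}}\omega_t(y)_\lambda\,y(i)
\qquad\text{and}\qquad
\sum_{y\text{ untracked}}\omega_t(y)_\lambda\,(1-y(i))
\]
to within $\zeta$ for every $i\in J$. Writing down such outcomes for all $\lambda$
takes at most $w^{111}$ bits each time. Since $w\le k^{1/3000}$, the whole advice
has length $O(T\log\log n+k^{0.95})$.

\paragraph{The estimates.}
Let $u=u^\lambda_{t-1}(i)$. By adding the tracked and untracked contributions, the
predictor obtains nonnegative estimates $A+O(m\zeta)$ of $u$ and $B+O(m\zeta)$ of
$1-u$, where $A$ and $B$ are within a factor $e^{\pm\rho}$ of $u$ and $1-u$. It
outputs the first estimate divided by their sum. This lies in $[0,1]$ and equals
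$A/(A+B)+O(m\zeta)$.

If $u$ is $0$ or $1$, then $A/(A+B)=u$. Otherwise, with $s=(1-u)/u$,
\[
-\log\frac{A}{A+B}=\log(1+\kappa's)
\qquad\text{for some }\kappa'\in[e^{-2\rho},e^{2\rho}].
\]
By concavity this lies between $\log(1+s)=-\log u$ and $-\kappa'\log u$. Hence
$A/(A+B)=u^\kappa$ for some $\kappa\in[e^{-2\rho},e^{2\rho}]$, which proves (a).
\qed

\end{document}
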